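\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Real}{\operatorname{Re}}

\begin{document}
\title{Preserving Covariate Shift without Sufficiency: How Many Bits?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Preserving Covariate Shift without Sufficiency}
\institute{}
\maketitle

\begin{abstract}
Only sufficient reductions of the covariates preserve covariate shift for all target
distributions. We show that exponentially less information is needed once an error $\eps$ is
tolerated. Every source distribution with $K$ classes admits a partition of the covariate space
into $K^{O(\Delta/\eps^2)}$ cells that preserves covariate shift up to $\eps$, simultaneously for
all targets within Kullback-Leibler divergence $\Delta\ge1$. Approximate sufficiency can require
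$e^{\Omega(K)}$ cells. We determine the logarithm of the worst-case number of cells up to an
absolute factor, uniformly in $K$, $\Delta$ and small $\eps$. The lower bound persists for a finite
list of targets known in advance. For each individual source, the best trade-off between
compression and preservation of covariate shift is shown to be governed by the slope of the
information bottleneck curve. We also give an algorithm that learns a suitable partition from a
sample of size polynomial in $K$, with no assumption on the posterior class probabilities.
\end{abstract}

\section{Introduction}

The task of class prior estimation is to infer the class frequencies of an unlabelled target
population from a labelled source population. If the class-conditional distributions of the
covariates are the same in both populations, this can be done by counting: one needs only the
confusion matrix of a classifier and the frequencies of its outputs on the target
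(Gart and Buck \cite{GartBuck}).

Under \emph{covariate shift}, it is the posterior class probabilities that are the same. This
invariance can be destroyed when the covariates are replaced by the output of a classifier or by
some other summary (Johansson et al.~\cite{Johansson}). Tasche \cite{Tasche2022} proved that a
summary preserves it for all absolutely continuous targets if and only if the summary is
sufficient, i.e.\ determines the full posterior. He concluded that simplifying the covariates is in
general not a feasible route to class prior estimation under covariate shift.

Tasche's theorem concerns exact preservation. Estimation only requires preservation up to a small
error, so the question behind the theorem is a quantitative one: How much information about the
covariates must be kept? One might expect that the summary has to be approximately sufficient.
This is true for two classes, but it is far from true for many. With $K$ classes, approximate
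sufficiency can require a number of bits proportional to $K$. We show that a number of bits
proportional to $\log K$ always preserves covariate shift. Our results are the following:
\begin{itemize}
\item \emph{The worst case.} Suppose that a partition is to preserve covariate shift up to $\eps$
for all targets within Kullback-Leibler divergence $\Delta$ of the source. The number $N$ of
cells needed in the worst case satisfies
\[
\log N \ \asymp\ K\log\Bigl(1+\frac mK\Bigr)+m\log\Bigl(1+\frac Km\Bigr),
\qquad m=\frac{\min(\Delta,K)}{\eps^2},
\]
where $\asymp$ means equality up to absolute factors. For $K\ge m^2$ this reads
$\log N\asymp\eps^{-2}\Delta\log K$.
\item \emph{Known targets.} The lower bound holds already for a finite list of targets to which the
partition may be tailored. Consequently, a representation that is invariant across $M$ domains
requires in the worst case $\log N\asymp\eps^{-2}\log K\log M$, provided that neither $K$ nor $M$
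is too small.
\item \emph{Individual sources.} Every optimal information bottleneck representation with parameter
$\beta$ violates covariate shift by at most $1/\beta$ times the size of the shift. No
representation does better, up to factors of two in the violation and in the information kept.
\item \emph{Learning.} For bounded shifts described by a class of classifiers of finite VC
dimension, a suitable partition can be found by counting, from a labelled sample of size polynomial
in $K$.
\end{itemize}

Section~\ref{se:setting} fixes the setting. Section~\ref{se:example} explains by an example why
preservation and sufficiency differ. The main result (Theorem~\ref{th:main}) is proved in
Section~\ref{se:main}, and the information bottleneck is treated in Section~\ref{se:IB}.
Section~\ref{se:discuss} relates the results to earlier work. The algorithm follows in
Section~\ref{se:algo}, and Section~\ref{se:conc} concludes.

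\section{Assumptions and Notation}
\label{se:setting}

Except in Section~\ref{se:algo}, all statements are about distributions rather than samples.
Logarithms are natural, and $c_1,c_2,c_3$ are positive absolute constants.

\subsection{Sources, Targets and Representations}

\begin{assumption}\label{as:setting}
The covariate $X$ takes values in a standard Borel space, and the class label $Y$ takes values in
$\{1,\dots,K\}$, $K\ge2$. The \emph{source} $P$ is a distribution of $(X,Y)$. A \emph{target} is a
distribution $Q$ of $(X,Y)$ which has a density of the form $w(X)$ with respect to $P$.
\end{assumption}
The targets are precisely the absolutely continuous distributions that are related to $P$ by
covariate shift (cf.\ Lemma~1 of \cite{Tasche2022}). We write $\Theta$ for the simplex of
distributions on $\{1,\dots,K\}$ and $\eta=\eta(X)=P[Y\in\cdot\,|\,X]\in\Theta$ for the posterior.
For an event $H\in\sigma(X)$ with $P[H]>0$, we put $\theta_H=P[Y\in\cdot\,|\,H]$.

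A \emph{representation} is a random variable $Z$, with values in a standard Borel space, that is
generated from $X$ by a Markov kernel. The kernel is the same under source and target, so $w(X)$ is
also the density for the triple $(X,Y,Z)$. We put
\[
\theta_P(Z)=P[Y\in\cdot\,|\,Z]=E_P[\eta\,|\,Z],\qquad
\theta_Q(Z)=Q[Y\in\cdot\,|\,Z]=E_Q[\eta\,|\,Z].
\]
If $Z$ is a function of $X$ with finitely many values, we call it a \emph{partition} with
\emph{cells} $H_z=\{Z=z\}$. Partitions are the finite information sets $\mathcal G\subset\sigma(X)$
of \cite{Tasche2022}.

\subsection{Information Measures}

For $u,v\in\Theta$, the total variation distance is
$\|u-v\|=\frac12\sum_y|u_y-v_y|=\max_A\,(u(A)-v(A))$, where $A$ runs through the sets of classes.
We denote Shannon entropy by $\Ent$, the binary entropy function by $h$, Kullback-Leibler
divergence by $D(\cdot\|\cdot)$, and mutual information under $P$ by $I(\cdot\,;\cdot)$. A
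partition with $N$ cells has $I(X;Z)\le\log N$.

We use the chain rule for $D$, Pinsker's inequality $2\|u-v\|^2\le D(u\|v)$, and the
Donsker-Varadhan inequality (see Chapter~4 of Boucheron et al.~\cite{BLM})
\begin{equation}\label{eq:DV}
E_\nu[f]\ \le\ D(\nu\|\mu)+\log E_\mu[e^f].
\end{equation}
If its terms are finite, \eqref{eq:DV} is an equality if and only if $d\nu/d\mu$ is proportional to
$e^f$. Finally, let
\[
\Lambda(K,m)\ =\ K\log(1+m/K)+m\log(1+K/m).
\]
This function increases in both arguments and is homogeneous of degree one. Hence
$\Lambda(K,cm)\le c\,\Lambda(K,m)$ for $c\ge1$. Its first term lies between $\log(1+m)$ and $m$,
and its second term is at most $K$. For $K\ge m^2\ge 1$, we have $\Lambda(K,m)\asymp m\log K$.

\subsection{Approximate Preservation of Covariate Shift}

We measure the violation of covariate shift caused by passing from $X$ to $Z$ by
\[
T(Q,Z)\ =\ E_Q\|\theta_Q(Z)-\theta_P(Z)\|.
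\]
Since $Q[Y\in\cdot]=E_Q[\theta_Q(Z)]$, this quantity bounds the error of the counting estimator
considered in Section~3 of \cite{Tasche2022}:
\begin{equation}\label{eq:count}
\Bigl\|\,Q[Y\in\cdot]-\sum\nolimits_z Q[H_z]\,P[Y\in\cdot\,|\,H_z]\,\Bigr\|\ \le\ T(Q,Z).
\end{equation}

\begin{definition}
$N(K,\Delta,\eps)$ is the smallest $N$ such that every source with $K$ classes admits a partition
$Z$ with at most $N$ cells and $T(Q,Z)\le\eps$ for all targets $Q$ with $D(Q\|P)\le\Delta$.
\end{definition}
These targets include all those with density at most $e^\Delta$.

\section{Approximate Preservation Does Not Require Sufficiency}
\label{se:example}

Call $Z$ \emph{$\eps$-sufficient} if $E_P\|\eta-\theta_P(Z)\|\le\eps$.

\begin{example}\label{ex:cube}
Let $K=2t$, let $X$ be uniform on $\{0,1\}^t$, and let $Y=(i,X_i)$ for an independent uniformly
distributed index $i$. Discard the covariates altogether, i.e.\ let $Z$ be constant. Because the
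$X_i$ are independent under $P$, every target satisfies
\[
D\bigl(Q[Y\in\cdot]\,\big\|\,P[Y\in\cdot]\bigr)
=\frac1t\sum_{i=1}^t D\bigl(Q[X_i\in\cdot]\,\big\|\,P[X_i\in\cdot]\bigr)\le\frac{D(Q\|P)}t .
\]
Thus $T(Q,Z)\le\sqrt{D(Q\|P)/K}$, and one cell is enough if $K\ge\Delta/\eps^2$.

Now let $Z$ be any $\eps$-sufficient partition with $N$ cells, where $\eps<1/2$. With
$p_i=E_P[X_i\,|\,Z]$, we have
\[
\eps\ \ge\ \frac1t\sum\nolimits_iE_P|X_i-p_i|\ \ge\ \frac1t\sum\nolimits_iE_P[\min(p_i,1-p_i)].
\]
By concavity of $h$, the conditional entropy of $X$ given $Z$ is at most $t\,h(\eps)$. Therefore
$\log N\ge\frac K2(\log2-h(\eps))$. \qed
\end{example}

The following approximate version of Tasche's theorem shows where the gap comes from. For a
partition $Z$ and a set $A$ of classes, let $\zeta_A=\eta(A)-\theta_P(Z)(A)$.

\begin{proposition}\label{pr:robust}
For a partition $Z$, let $s(Z)=\sum_z\max_A E_P[|\zeta_A|\,\mathbf 1_{H_z}]$. The supremum of
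$T(Q,Z)$ over the targets with density $w\le2$ lies between $s(Z)/2$ and $s(Z)$.
\end{proposition}
\begin{proof}
We have $T(Q,Z)=\sum_z\max_AE_P[w\,\zeta_A\mathbf 1_{H_z}]$. As $\zeta_A$ has mean zero on each
cell, $E_P[\zeta_A^+\mathbf 1_{H_z}]=\frac12E_P[|\zeta_A|\mathbf 1_{H_z}]$. The upper bound follows
from $w\,\zeta_A\le2\zeta_A^+$. For the lower bound, let $A_z$ attain the maximum in $s(Z)$, put
$H=\bigcup_z(H_z\cap\{\zeta_{A_z}>0\})$, and take $w=1+\mathbf 1_H-P[H\,|\,Z]$. \qed
\end{proof}

Preservation thus requires that the posterior probability of each set of classes be concentrated
on a cell, one set at a time. Sufficiency refers to $E_P[\max_A|\zeta_A|]$, with the maximum inside
the expectation. The two quantities vanish together, and they coincide for $K=2$. In
Example~\ref{ex:cube} the concentration comes from independence. We show next that for any source it
can be brought about with few cells.

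\section{The Number of Cells Needed to Preserve Covariate Shift}
\label{se:main}

\subsection{Construction of a Partition}

For an integer $\beta\ge1$, let $S=\binom{\beta+K-1}{K-1}$. The entropy bound for binomial
coefficients gives $\log S\le\Lambda(K,\beta)$. The first lemma is the regret bound for Laplace's
rule from universal coding, here for counts that need not be integers.

\begin{lemma}\label{le:laplace}
Let $\upsilon$ be the uniform distribution on $\Theta$. Then
$\int e^{-\beta D(u\|\theta)}\,\upsilon(d\theta)\ge1/S$ for every $u\in\Theta$.
\end{lemma}
\begin{proof}
Let $\varphi(x)=\log\Gamma(x+1)-x\log x$ for $x\ge0$. Then $\varphi(0)=0$ and
$\varphi''(x)=\sum_{j\ge1}(x+j)^{-2}-1/x<0$, so $\varphi$ is subadditive. By Dirichlet's formula,
the integral equals
\[
\frac{(K-1)!\,\beta^\beta}{\Gamma(\beta+K)}\exp\Bigl(\sum\nolimits_y\varphi(\beta u_y)\Bigr)
\ \ge\ \frac{(K-1)!\,\beta^\beta}{\Gamma(\beta+K)}\,e^{\varphi(\beta)}\ =\ \frac1S .
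\]
This is the assertion. \qed
\end{proof}

We select cells by a criterion that balances purity against size. For a bounded measurable function
$f$ and $H\in\sigma(X)$ with $P[H]>0$, let
\begin{equation}\label{eq:J}
J(H)\ =\ \beta\,\Ent(\theta_H)-E_P[f(X)\,|\,H]-\log P[H].
\end{equation}

\begin{lemma}\label{le:split}
Let $\beta>0$ be real and $\delta\ge0$. Suppose that $H$ is the disjoint union of
$H',H''\in\sigma(X)$, that $p=P[H'\,|\,H]\in(0,1)$, and that $J(H'),J(H'')\ge J(H)-\delta$. Then
\[
2\beta\,p\,\|\theta_{H'}-\theta_H\|^2\ \le\ p\,\bigl(1+\log(1/p)\bigr)+\delta .
\]
\end{lemma}
\begin{proof}
The terms involving $f$ cancel in
\begin{align*}
-\delta\ &\le\ p\,J(H')+(1-p)\,J(H'')-J(H)\\
&=\ h(p)-\beta\,p\,D(\theta_{H'}\|\theta_H)-\beta\,(1-p)\,D(\theta_{H''}\|\theta_H).
\end{align*}
Drop the last term, and use Pinsker's inequality and $h(p)\le p\,(1+\log(1/p))$. \qed
\end{proof}

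\begin{lemma}\label{le:cell}
For every source and every integer $\beta\ge1$, there is $H\in\sigma(X)$ with $P[H]\ge1/(4eS^2)$
such that all targets $Q$ with $Q[H]>0$ satisfy
\[
\bigl\|Q[Y\in\cdot\,|\,H]-\theta_H\bigr\|\ \le\
4\sqrt{D\bigl(Q[\,\cdot\,|\,H]\,\big\|\,P[\,\cdot\,|\,H]\bigr)/\beta}.
\]
\end{lemma}
\begin{proof}
Take $f=\beta\,\Ent(\eta)$ in \eqref{eq:J}. Then
\[
J(H)\ =\ \beta\min_{\theta\in\Theta}E_P[D(\eta\|\theta)\,|\,H]-\log P[H]\ \ge\ -\log P[H].
\]

\emph{Size.} By Lemma~\ref{le:laplace} and Fubini's theorem, there is $\theta$ such that
$W=\beta D(\eta\|\theta)$ satisfies
\[
\int_0^\infty e^{-u}P[W\le u]\,du\ =\ E_P[e^{-W}]\ \ge\ \frac1S\ =\
\int_0^\infty e^{-u}\,\frac{e^{u/2}}{2S}\,du .
\]
Hence $P[W\le u]\ge e^{u/2}/(2S)$ for some $u\ge0$. This forces $u\le2\log(2S)$, and so
$J(\{W\le u\})\le u/2+\log(2S)\le2\log(2S)$. Put $\delta=e^{-2\beta}$ and choose $H$ with
$J(H)\le\inf J+\delta$. Then $P[H]\ge e^{-J(H)}\ge1/(4eS^2)$.

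\emph{Concentration.} Every $H'\subset H$ in $\sigma(X)$ with $p=P[H'\,|\,H]>0$ satisfies
\begin{equation}\label{eq:sub}
2\beta\,\|\theta_{H'}-\theta_H\|^2\ \le\ 2+\log(1/p).
\end{equation}
For $\delta\le p<1$ this follows from Lemma~\ref{le:split}. For $p<\delta$ the left-hand side is at
most $2\beta<\log(1/p)$, and for $p=1$ it is zero.

Fix a set $A$ of classes and let $\zeta=\sqrt\beta\,(\eta(A)-\theta_H(A))$, which has mean zero
given $H$. Applying \eqref{eq:sub} to $H\cap\{\zeta>v\}$ and $H\cap\{\zeta<-v\}$ gives
$P[|\zeta|>v\,|\,H]\le2e^{2-2v^2}$ for $v\ge0$. Therefore
\[
E_P[e^{\zeta^2}\,|\,H]\ \le\ 1+\int_0^\infty e^u\,2e^{2-2u}\,du\ =\ 1+2e^2\ <\ 16 .
\]
For $0<\lambda\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality yield
$E_P[e^{\lambda\zeta}\,|\,H]\le16^{\lambda^2}$. For $\lambda\ge1$, the inequality
$\lambda\zeta\le\lambda^2/4+\zeta^2$ yields the bound $16\,e^{\lambda^2/4}$. Both bounds are at
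most $e^{4\lambda^2}$. Write $D_H$ for the divergence in the assertion. By \eqref{eq:DV},
\[
E_Q[\zeta\,|\,H]\ \le\ \inf_{\lambda>0}\,(D_H/\lambda+4\lambda)\ =\ 4\sqrt{D_H}.
\]
Maximising over $A$ completes the proof. \qed
\end{proof}

\begin{proposition}\label{pr:upper}
Let $\Delta\ge1$, $0<\eps<1$ and $\beta=\lceil64\Delta/\eps^2\rceil$. Every partition with $N_0$
cells has a refinement $Z$ with at most $46\,N_0\,S^2\Delta/\eps$ cells such that $T(Q,Z)\le\eps$
for all targets with $D(Q\|P)\le\Delta$.
\end{proposition}
\begin{proof}
Let $\rho=1/(4eS^2)$ and $n=\lceil4\Delta/(\eps\rho)\rceil$. In each given cell, repeat the
following $n$ times, or until only a null set is left: apply Lemma~\ref{le:cell} to $P$ conditioned
on the remaining part of the cell, and remove the event it provides. The removed events and the
remainders form at most $N_0(n+1)\le46\,N_0\,S^2\Delta/\eps$ cells.

The union $H_0$ of the remainders has $P[H_0]\le e^{-n\rho}$. Applying \eqref{eq:DV} to
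$n\rho\,\mathbf 1_{H_0}$ gives $n\rho\,Q[H_0]\le\Delta+\log2\le2\Delta$. So the remainders
contribute at most $Q[H_0]\le\eps/2$ to $T(Q,Z)$. For the removed events $H$, the chain rule gives
$\sum_HQ[H]\,D_H\le\Delta$. By Lemma~\ref{le:cell} and the Cauchy-Schwarz inequality, they
contribute at most $4\sqrt{\Delta/\beta}\le\eps/2$. \qed
\end{proof}

In particular, any given classifier can be repaired, without losing the information it carries, by
appending $O(\eps^{-2}\Delta\log K)$ bits to its output.

\subsection{A Matching Lower Bound}

The lower bound holds under much weaker requirements than those met by
Proposition~\ref{pr:upper}. The representation may be randomised and may depend on the targets,
which are finitely many subpopulations of the source. On these targets, only the class priors have
to be right.

\begin{proposition}\label{pr:lower}
Let $K\ge3$, $\Delta\ge1$, $0<\eps\le2^{-12}$ and $m=\min(\Delta,K)/\eps^2$. Let
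$M\ge32\cdot2^\Delta\eps^{-2}\log K$ be an integer. There are a source $P$ and targets
$Q_j=P[\,\cdot\,|\,C_j]$, $j=1,\dots,M$, with $C_j\in\sigma(X)$ and $P[C_j]\ge2^{-\Delta}$, that
have the following property. If a representation $Z$ and a $\Theta$-valued function $\theta(Z)$
satisfy
\begin{equation}\label{eq:weak}
E_P\|\theta(Z)-\theta_P(Z)\|\le\eps\quad\text{and}\quad
\max_j\,\bigl\|E_{Q_j}[\theta(Z)]-Q_j[Y\in\cdot]\bigr\|\le\eps,
\end{equation}
then $I(X;Z)\ge c_1\Lambda(K,m)$.
\end{proposition}

For a single target, the errors made in different cells may cancel. We choose the targets such that
an average of their errors approximates a sum of squares, which rules out cancellation.

\begin{proof}
\emph{Step 1: The source.} Define
\begin{gather*}
k=\min\bigl(\lfloor\Delta\rfloor,\lfloor K/3\rfloor\bigr),\qquad
t=\min\bigl(\lfloor K/3\rfloor,\lfloor2^{-24}k/\eps^2\rfloor\bigr),\\
b=\lfloor K/(3t)\rfloor,\qquad\delta=64\,\eps\sqrt{t/k}.
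\end{gather*}
Then $1\le k\le t$, $m/5\le k/\eps^2\le m$ and $\delta\le1/64$.

Let $X=(L_i,U_i)_{i\le t}$ have independent components, with $L_i$ uniform on $\{1,\dots,b\}$ and
$U_i$ uniform on the complex unit circle. Encode $X$ as the matrix $\xi\in\mathbb C^{t\times b}$
with entries $\xi_{il}=U_i\mathbf 1_{\{L_i=l\}}$. For matrices, we use the entrywise norms
$|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$ and the product
$\langle G,\xi\rangle=\Real\sum_{i,l}\overline{G_{il}}\,\xi_{il}$.

We use $3tb\le K$ of the classes and name them $(i,l,\omega)$, where $\omega$ is a cube root of
unity. The posterior is
\[
\eta_{(i,l,\omega)}\ =\ \mathbf 1_{\{L_i=l\}}\,\bigl(1+\Real(\overline\omega\,U_i)\bigr)/(3t).
\]
Define a linear map by $\Phi(u)_{il}=2t\sum_\omega\omega\,u_{(i,l,\omega)}$. From
$\sum_\omega\omega=\sum_\omega\omega^2=0$ and the triangle inequality, we obtain
\begin{equation}\label{eq:Phi}
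\Phi(\eta)=\xi\qquad\text{and}\qquad|\Phi(u)-\Phi(v)|_1\le4t\,\|u-v\|\quad(u,v\in\Theta).
\end{equation}

\emph{Step 2: A family of targets.} Let $R_1,\dots,R_t$ be independent and uniform on the unit
circle, and let $W=\sum_i\Real R_i$. Choose $s$ with $\Pr[W\ge s]=2^{-k}$, and put
$a=E[W\,|\,W\ge s]/t\le1$. We claim that
\begin{equation}\label{eq:a}
a\ \ge\ \sqrt{k/(12t)}.
\end{equation}
Split the summands of $W$ into $k$ groups of size at least $t/(2k)$. Each group sum is symmetric,
has some variance $v\ge t/(4k)$, and has fourth moment at most $3v^2$. By H\"older's inequality, its
mean absolute value is at least $\sqrt{v/3}$. The event that all group sums are positive has
probability $2^{-k}$, and given this event the mean of $W$ is at least $\sqrt{kt/12}$. Among the
events of probability $2^{-k}$, the event $\{W\ge s\}$ gives the largest conditional mean. This
proves \eqref{eq:a}.

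For a matrix $G$ with entries on the unit circle, let $C_G=\{\langle G,\xi\rangle\ge s\}$ and
$w_G=2^k\mathbf 1_{C_G}$. Under $P$, the numbers $R_i=\overline{G_{iL_i}}\,U_i$ are independent and
uniform. Hence $P[C_G]=2^{-k}$, and $w_G$ is the density of $P[\,\cdot\,|\,C_G]$.

If instead $X$ is fixed and $G$ has independent uniform entries, the $R_i$ are again independent and
uniform. The entries $G_{il}$ with $l\ne L_i$ have mean zero and are independent of $w_G$, while
$G_{iL_i}=U_i\overline{R_i}$. Since $W$ is invariant under permutation and conjugation of the
$R_i$, it follows for every value of $X$ that
\begin{equation}\label{eq:mean}
E_G[w_G\,G]=a\,\xi\qquad\text{and}\qquad E_G[w_G^2]=2^k .
\end{equation}

\emph{Step 3: A finite list.} Draw $G^1,\dots,G^M$ independently and let
$\Xi=M^{-1}\sum_jw_{G^j}G^j$. For fixed $X$, this is an average of independent vectors with
$2tb\le K$ real coordinates. The coordinates of the $j$th vector are bounded by $w_{G^j}$.

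Recall that for independent random signs $\sigma_j$ and $n$ vectors $x\in\mathbb R^M$ of length at
most $\ell$, we have $E\max_x|\sum_j\sigma_jx_j|\le\ell\sqrt{2\log(2n)}$ (Section~2.5 of
\cite{BLM}). Symmetrisation costs a factor $2$, and passing from real coordinates to moduli costs a
factor $\sqrt2$. With \eqref{eq:mean} we get
\[
E_G|\Xi-a\xi|_\infty\ \le\ 2\sqrt2\,\sqrt{2\log(2K)\,2^k/M}\ \le\ \sqrt{32\cdot2^k\log K/M}\ \le\ \eps .
\]
By Fubini's theorem, we can fix $G^1,\dots,G^M$ such that $E_P|\Xi-a\xi|_\infty\le\eps$. Let
$C_j=C_{G^j}$.

\emph{Step 4: $Z$ must nearly determine $\xi$.} Assume \eqref{eq:weak}. Put
$\widehat\xi=\Phi(\theta(Z))$ and $\widetilde\xi=\Phi(\theta_P(Z))=E_P[\xi\,|\,Z]$. The second
condition in \eqref{eq:weak} and \eqref{eq:Phi} give
\[
E_P\bigl[w_{G^j}\langle G^j,\xi-\widehat\xi\rangle\bigr]
=\bigl\langle G^j,\ \Phi(Q_j[Y\in\cdot])-\Phi(E_{Q_j}[\theta(Z)])\bigr\rangle\le4t\eps .
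\]
Averaging over $j$ yields $E_P\langle\Xi,\xi-\widehat\xi\rangle\le4t\eps$. As
$|\xi-\widehat\xi|_1\le4t$, Step~3 implies $a\,E_P\langle\xi,\xi-\widehat\xi\rangle\le8t\eps$. The
first condition in \eqref{eq:weak} gives $E_P\langle\xi,\widehat\xi-\widetilde\xi\rangle\le4t\eps$,
because $|\xi|_\infty=1$. Using \eqref{eq:a}, we conclude that
\begin{equation}\label{eq:dist}
E_P|\xi-\widetilde\xi|_2^2\ =\ E_P\langle\xi,\xi-\widetilde\xi\rangle\ \le\ 12\,t\eps/a\ \le\ t\delta .
\end{equation}

\emph{Step 5: The information required.} Each row $\xi_i$ of $\xi$ is uniform on $b$ circles in
$\mathbb C^b$, and points on different circles are at distance $\sqrt2$. A point $v\in\mathbb C^b$
is therefore closer than $1/\sqrt2$ to at most one circle. Moreover, for $u\in\mathbb C$, let $u'$
be a nearest point of the unit circle and let $\phi\in[-\pi,\pi]$ be the angle from $u'$ to $U_i$.
Then $|U_i-u|\ge|U_i-u'|/2\ge|\phi|/\pi$, and so
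$E_P[e^{-\lambda|U_i-u|^2}]\le\lambda^{-1/2}$ for $\lambda>0$. Together,
\[
\sup_v\,E_P\bigl[e^{-\lambda|\xi_i-v|_2^2}\bigr]\ \le\ \frac1{b\sqrt\lambda}+e^{-\lambda/2}.
\]
Let $r=\log(b/\delta)\ge6\log2$ and $\lambda=r/(4\delta)$. Then $\lambda\ge\max(1/\delta,r)$, so the
right-hand side is at most $2e^{-r/2}$. Apply \eqref{eq:DV} to $-\lambda|\xi-\widetilde\xi|_2^2$,
with $\nu$ the law of $(X,Z)$ and $\mu$ the product of its marginals. Since the rows of $\xi$ are
independent, \eqref{eq:dist} gives
\[
I(X;Z)\ \ge\ -\lambda t\delta+t\,(r/2-\log2)\ =\ t\,(r/4-\log2)\ \ge\ tr/12 .
\]

It remains to compare $tr$ with $\Lambda(K,m)$. There are two cases:
\begin{itemize}
\item If $t=\lfloor2^{-24}k/\eps^2\rfloor$, then $2^{-28}m\le t\le m$. From
$b\ge\max(1,K/(6t))$ we get $e^r\ge64\,b\ge1+K/m$. Hence
$\Lambda(K,m)\le m+mr\le2^{29}\,tr$.
\item If $t=\lfloor K/3\rfloor$, then $K/5\le t\le K$ and $\delta^{-2}\ge m/(5\cdot2^{12}K)$. With
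$\delta^{-1}\ge64$ we get $e^{5r}\ge\delta^{-5}\ge1+m/K$. Hence
$\Lambda(K,m)\le5Kr+K\le30\,tr$.
\end{itemize}
This proves the proposition. \qed
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{th:main}
For all $K\ge3$, $\Delta\ge1$ and $0<\eps\le2^{-12}$, with $m=\min(\Delta,K)/\eps^2$,
\[
c_1\,\Lambda(K,m)\ \le\ \log N(K,\Delta,\eps)\ \le\ c_2\,\Lambda(K,m).
\]
In particular, $\log N(K,\Delta,\eps)\asymp\eps^{-2}\Delta\log K$ if $K\ge(\Delta/\eps^2)^2$. The
same bounds hold if only the left-hand side of \eqref{eq:count} is required to be at most $\eps$,
or if only targets with density at most $e^\Delta$ are admitted.
\end{theorem}
\begin{proof}
All the lower bounds follow from Proposition~\ref{pr:lower} with $\theta=\theta_P$.

If $\Delta\le K$, apply Proposition~\ref{pr:upper} with $N_0=1$. As $\beta\le65m$, we obtain
$\log N\le\log(46m)+2\Lambda(K,65m)\le c_2\Lambda(K,m)$.

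If $\Delta>K$, cover $\Theta$ by at most $(1+2/\eps)^K$ balls of $\ell_1$-radius $\eps$, which is
possible by the usual volume argument. Let $Z$ be the index of the first ball that contains $\eta$.
By convexity, $\theta_P(Z)$ and $\theta_Q(Z)$ lie in this ball, so $T(Q,Z)\le\eps$ for every
target. Finally, $K\log(1+2/\eps)\le K\log(1+\eps^{-2})\le\Lambda(K,m)$. \qed
\end{proof}

The theorem also gives the size of invariant representations for several domains. Let
$Q_1,\dots,Q_M$ be distributions of $(X,Y)$ with a common posterior. They need not overlap. Call a
partition \emph{$\eps$-invariant} if there is one function $\theta(Z)$ with
$E_{Q_j}\|\theta_{Q_j}(Z)-\theta(Z)\|\le\eps$ for all $j$.

\begin{corollary}\label{co:domains}
Let $K\ge3$, $0<\eps\le2^{-12}$ and $M\ge(64\,\eps^{-2}\log K)^2$. Let $N$ be the smallest number
such that any $M$ domains with a common posterior have an $\eps$-invariant partition with at most
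$N$ cells. Then $\log N\asymp\Lambda\bigl(K,\min(\log M,K)/\eps^2\bigr)$. If also
$K\ge(\eps^{-2}\log M)^2$, then
\[
\log N\ \asymp\ \frac{\log K\,\log M}{\eps^2}.
\]
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{th:main} to $P=M^{-1}\sum_jQ_j$ with $\Delta=\log M$. For
the lower bound, apply Proposition~\ref{pr:lower} with $2^\Delta=\sqrt M$ and $M-1$ targets, and let
$P$ be the last domain. Then $\eps$-invariance implies \eqref{eq:weak}. \qed
\end{proof}

\section{Covariate Shift and the Information Bottleneck}
\label{se:IB}

Theorem~\ref{th:main} describes the worst source. Which representation is best for a given source?
To answer this, we measure the violation and the shift on the same scale. Let
\[
V(Q,Z)\ =\ E_Q\bigl[D(\theta_Q(Z)\,\|\,\theta_P(Z))\bigr]\ \ge\ 2\,T(Q,Z)^2 .
\]

\begin{definition}
The \emph{fragility} $\gamma(Z)$ of a representation is the smallest $\gamma\ge0$ such that
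$V(Q,Z)\le\gamma\,D(Q\|P)$ for all targets with $D(Q\|P)<\infty$.
\end{definition}
The chain rule gives $\gamma(Z)\le1$. The proof of Theorem~1 of \cite{Tasche2022} shows that a
function of $X$ has fragility zero if and only if it is sufficient.

The information bottleneck method of Tishby et al.~\cite{Tishby} minimises $I(X;Z)-\beta I(Y;Z)$
over all representations. The associated curve $F(R)=\sup\{I(Y;Z):I(X;Z)\le R\}$ is non-decreasing,
bounded by $\log K$, and concave by time sharing. Let $F'$ be its right derivative. Neither the
method nor the curve refers to any target.

\begin{theorem}\label{th:IB}
Under Assumption~\ref{as:setting}, the following holds.
\begin{enumerate}
\item[(i)] For every $\beta>0$, the minimum of $I(X;Z)-\beta I(Y;Z)$ is attained, and every
minimiser satisfies $\gamma(Z)\le1/\beta$.
\item[(ii)] For every $R>0$,
\[
\tfrac12\,F'(2R)\ \le\ \inf\{\gamma(Z):I(X;Z)\le R\}\ \le\ F'(R).
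\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $g(x,\theta)=e^{-\beta D(\eta(x)\|\theta)}\in[0,1]$, which is continuous in $\theta$. For a
distribution $\pi$ on $\Theta$, put $g_\pi(x)=\int g(x,\theta)\,\pi(d\theta)$ and
$\Psi(\pi)=-E_P[\log g_\pi(X)]$. By Fatou's lemma, $\Psi$ is lower semicontinuous on a weakly
compact set. It is finite at the point mass in the centre of $\Theta$. So it attains a finite
minimum $\Psi^*$.

If $\pi$ is a minimiser, comparison with the mixture of $\pi$ and the point mass at $\theta$ gives
$E_P\bigl[u^{-1}\log(1-u+u\,g(X,\theta)/g_\pi(X))\bigr]\le0$ for $0<u\le1/2$. The integrand is
bounded below by $-2\log2$ and increases as $u\downarrow0$. By monotone convergence,
\begin{equation}\label{eq:KKT}
E_P\bigl[g(X,\theta)/g_\pi(X)\bigr]\ \le\ 1\qquad\text{for all }\theta\in\Theta .
\end{equation}

Adding the constant $\beta I(X;Y)$ turns the bottleneck objective into
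\[
\mathcal L(Z)\ =\ I(X;Z)+\beta\,E_P\bigl[D(\eta\|\theta_P(Z))\bigr].
\]
Let $Z$ have kernel $\kappa_x$ and law $\mu$, and let $\pi$ be the law of $\theta_P(Z)$. We have
$I(X;Z)=E_P[D(\kappa_X\|\mu)]$. Applying \eqref{eq:DV} for each $x$ shows that
$\mathcal L(Z)\ge\Psi(\pi)$. Equality with a finite value requires that, for almost all $x$,
\begin{equation}\label{eq:Gibbs}
\kappa_x(dz)\ =\ \frac{g(x,\theta_P(z))}{g_\pi(x)}\,\mu(dz).
\end{equation}
Conversely, let $\pi^*$ minimise $\Psi$ and let $Z\in\Theta$ have the kernel
$\kappa_x(d\theta)=g(x,\theta)\,\pi^*(d\theta)/g_{\pi^*}(x)$. Then
\[
\mathcal L(Z)\ \le\ E_P[D(\kappa_X\|\pi^*)]+\beta\,E_P[D(\eta\|Z)]\ =\ \Psi^* .
\]
Thus $\mathcal L$ attains the minimum $\Psi^*$, and every minimiser $Z$ satisfies both
\eqref{eq:KKT} and \eqref{eq:Gibbs}.

Fix such a $Z$ and a target $Q$. By \eqref{eq:Gibbs}, $g(X,\theta_P(Z))>0$ almost surely, so we may
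define
\[
f\ =\ \log\frac{g(X,\theta_Q(Z))}{g(X,\theta_P(Z))}
\ =\ \beta\sum_y\eta_y\log\frac{\theta_Q(Z)_y}{\theta_P(Z)_y}.
\]
Conditioning on $Z$ gives $E_Q[f]=\beta\,V(Q,Z)$. The negative parts of the summands are
integrable because $u\log^+(v/u)\le v$. By \eqref{eq:Gibbs} and \eqref{eq:KKT},
\[
E_P[e^f]\ \le\ \int E_P\bigl[g(X,\theta_Q(z))/g_\pi(X)\bigr]\,\mu(dz)\ \le\ 1 .
\]
Now \eqref{eq:DV} yields $\beta\,V(Q,Z)\le D(Q\|P)$.

(ii) Let $1/\beta>F'(R)$, let $Z$ be a minimiser as in (i), and put $r=I(X;Z)$. Optimality implies
$F(r)-r/\beta\ge F(R)-R/\beta$. By concavity of $F$, this is impossible for $r>R$. So
$I(X;Z)\le R$ and $\gamma(Z)\le1/\beta$, which proves the upper bound.

For the lower bound, let $I(X;Z)\le R$. Let $Z'$ be any representation with $I(X;Z')\le2R$,
generated independently of $(Y,Z)$ given $X$. For almost every $z'$, the conditional distribution
$Q_{z'}=P[\,\cdot\,|\,Z'=z']$ is a target. The average of $D(Q_{z'}\|P)$ over $z'$ is $I(X;Z')$,
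and the average of $V(Q_{z'},Z)$ is $I(Y;Z'\,|\,Z)$. Hence
\[
I(Y;Z')\ \le\ I(Y;Z)+I(Y;Z'\,|\,Z)\ \le\ F(R)+2R\,\gamma(Z).
\]
Taking the supremum over $Z'$ gives $2R\,\gamma(Z)\ge F(2R)-F(R)\ge R\,F'(2R)$. \qed
\end{proof}

\section{Discussion of Theorems~\ref{th:main} and \ref{th:IB}}
\label{se:discuss}

When is sufficiency the right yardstick? For $\Delta\ge K$, Theorem~\ref{th:main} gives
$\log N\asymp K\log(1/\eps)$, which is the cost of quantising the whole posterior. The conclusion of
Tasche \cite{Tasche2022} therefore extends to approximate preservation if the shifts are
unrestricted. By Proposition~\ref{pr:robust}, it also extends for two classes. For many classes and
shifts of moderate size it does not. Guarantees that rest on a small loss of information under the
source, such as Proposition~6 of Tavakoli and Bose \cite{Tavakoli}, cannot detect this, as
Example~\ref{ex:cube} shows.

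Tasche \cite{Tasche2022} left open what can be gained for specific targets. For one target, exact
conditions in terms of conditional covariances appear in Tasche \cite{Tasche2023} and Clivio et
al.~\cite{Clivio}. Proposition~\ref{pr:lower} shows that knowing the targets saves at most a
constant fraction of the bits in the worst case, once there are $32\cdot2^\Delta\eps^{-2}\log K$ of
them. The calibration condition in \eqref{eq:weak} cannot be omitted. Indeed, a label drawn from
$\eta$ has only $K$ values, and its raw frequencies are correct under every target.

The results are related to three other lines of work:
\begin{itemize}
\item \emph{Multicalibration} (H\'ebert-Johnson et al.~\cite{HKRR}) was applied to covariate shift
by Kim et al.~\cite{Kim}. A partition with small $T(Q,Z)$ is essentially a multicalibrated
partition in the sense of Gopalan et al.~\cite{Omni}, with the densities $w$ as test functions. The
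standard constructions round the posterior vector and give a number of cells exponential in $K$
(\cite{Omni}; Theorem~1.8 of Hu and Vadhan \cite{HuVadhan}). Hu and Vadhan also show that
exponential complexity is unavoidable for tests that depend jointly on $x$ and $y$. Covariate shift
only produces tests that, on each cell, are products of a function of $x$ and a function of $y$.
For these, Theorem~\ref{th:main} gives a polynomial bound and the order of its degree.
\item \emph{Decompositions of measures.} Conditioning on independent copies of the label
(Montanari \cite{Montanari}; Raghavendra and Tan \cite{RT}) yields a randomised representation with
$K^{O(\eps^{-2}\log M)}$ values that is invariant on average over $M$ given domains. Our partition
is deterministic and serves all targets at once. Our lower bound applies to arbitrary
representations. Decomposing a measure into concentrated pieces by means of an entropy potential is
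an idea used by Austin \cite{Austin} on product spaces. Criterion \eqref{eq:J} is the cellwise form
of the deterministic bottleneck of Strouse and Schwab \cite{Strouse}.
\item \emph{The information bottleneck.} Anantharam et al.~\cite{AGKN} identified the strong data
processing constant with $F'(0)$. In our terms, this is the fragility of a constant
representation, and Theorem~\ref{th:IB} treats all positive rates. Equation \eqref{eq:Gibbs} is due
to \cite{Tishby}, and \eqref{eq:KKT} is Lindsay's \cite{Lindsay} condition for mixture likelihoods.
Federici et al.~\cite{Federici} studied a version of $V$ under the name latent concept shift and
pointed out that the bottleneck may increase it. Theorem~\ref{th:IB} shows that under covariate
shift the bottleneck is nonetheless nearly the safest way to compress.
\end{itemize}

\section{Learning a Partition for Class Prior Estimation}
\label{se:algo}

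The constructions above use the posterior $\eta$, whose estimation one would like to avoid. This is
possible if the shifts can be described by a class $\mathcal C$ of binary classifiers, viewed as
events in $\sigma(X)$. We take $\mathcal C$ to be countable to avoid questions of measurability.
For $B\ge2$, call a target \emph{admissible} if its density satisfies $w\le B$ and
$\{w>u\}\in\mathcal C$ for all $0<u<B$.

\subsubsection{The algorithm.}
Let $\widehat P$ be the empirical distribution of $n$ independent draws from $P$. Let
$\widehat\theta_H$ be the vector of class frequencies in $H$, chosen arbitrarily if
$\widehat P[H]=0$. For $0<\eps<1$, put
\[
\beta=8\,(2+\log B)/\eps^2,\qquad
\widehat J(H)=\beta\,\Ent(\widehat\theta_H)-\log\widehat P[H].
\]
The following procedure is related to entropy-based top-down splitting (Kearns and Mansour
\cite{KM}).
\begin{itemize}
\item[1)] Let $H_0$ be the whole covariate space.
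\item[2)] Set $H=H_0$.
\item[3)] As long as there are $C\in\mathcal C$ and $H'\in\{H\cap C,\,H\setminus C\}$ with
$\widehat J(H')<\widehat J(H)-1/B$, replace $H$ by $H'$.
\item[4)] Make $H$ a cell and remove it from $H_0$. If $\widehat P[H_0]>\eps/(4B)$, return to 2).
Otherwise make $H_0$ the last cell.
\item[5)] For any target $Q$, report $\widehat q=\sum_zQ[H_z]\,\widehat\theta_{H_z}$.
\end{itemize}

\begin{theorem}\label{th:algo}
Let $\mathcal C$ have VC dimension at most $d\ge1$. The algorithm produces a partition $Z$ with at
most $N_1=2+K^\beta\log(4B/\eps)$ cells. If $n\ge K^{c_3\beta}(d+\log(1/\alpha))$, then with
probability at least $1-\alpha$ all admissible targets satisfy
\[
\|\widehat q-Q[Y\in\cdot]\|\ \le\ E_Q\|\theta_Q(Z)-\widehat\theta_{H_Z}\|\ \le\ \eps .
\]
\end{theorem}
\begin{proof}
During step 3), the quantity $\widehat J(H)+\log\widehat P[H_0]$ decreases from at most
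$\beta\log K$ and is at least $-\log\widehat P[H\,|\,H_0]\ge0$. So there are at most
$B\beta\log K$ replacements, and the resulting cell has $\widehat P[H\,|\,H_0]\ge K^{-\beta}$. This
gives the bound $N_1$.

Call an intersection of at most $B\beta\log K$ members of $\mathcal C$ or their complements a
conjunction. Every possible cell $H$ is a conjunction with at most $N_1$ conjunctions removed.
Forming $k$-fold intersections multiplies the VC dimension by $O(k\log(2k))$ (Blumer et
al.~\cite{BEHW}). Since $B\le e^\beta$, for each $y$ the events $H\cap C\cap\{Y=y\}$ with
$C\in\mathcal C$ form a class of VC dimension at most $d\,K^{O(\beta)}$.

On a class of VC dimension $v$, $O(\tau^{-2}(v+\log(K/\alpha)))$ draws ensure
$|\widehat P-P|\le\tau$ with probability at least $1-\alpha/K$ (Chapters~6 and 13 of \cite{BLM}).
Hence, for $c_3$ large enough, with probability at least $1-\alpha$ we have
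$|\widehat P-P|\le\tau=\eps/(4BN_1K)$ on all these events. Assume that this holds.

For $C\in\mathcal C$, let
\[
e_P(C)\ =\ \tfrac12\sum_{z,y}\bigl|P[H_z\cap C\cap\{Y=y\}]-(\widehat\theta_{H_z})_y\,P[H_z\cap C]\bigr|,
\]
and define $e_{\widehat P}(C)$ in the same way. Both $|e_P(C)-e_{\widehat P}(C)|$ and
$|P[C]-\widehat P[C]|$ are at most $N_1K\tau=\eps/(4B)$. For an admissible target, write
$w=\int_0^B\mathbf 1_{C_u}\,du$ with $C_u=\{w>u\}$. Then $\int_0^B\widehat P[C_u]\,du\le2$, and
\begin{equation}\label{eq:layer}
E_Q\|\theta_Q(Z)-\widehat\theta_{H_Z}\|\ \le\ \int_0^Be_P(C_u)\,du\ \le\
\frac\eps4+\int_0^Be_{\widehat P}(C_u)\,du .
\end{equation}

We have $e_{\widehat P}(C)=\sum_z\widehat P[H_z]\,p_zv_z$, where $p_z=\widehat P[C\,|\,H_z]$ and
$v_z=\|\widehat\theta_{H_z\cap C}-\widehat\theta_{H_z}\|$. For every cell except $H_0$, step 3) has
terminated. Lemma~\ref{le:split}, applied to $\widehat P$ with $f=0$ and $\delta=1/B$, and the
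inequality $p\log(1/p)\le p\log B+1/B$ then give
\[
2\beta\,p_zv_z^2\ \le\ p_z(1+\log B)+2/B .
\]
This also holds for $p_z\in\{0,1\}$. Using $v_z\le\eps/8+2v_z^2/\eps$, we obtain
\[
e_{\widehat P}(C)\ \le\ \widehat P[H_0]+\frac\eps8\,\widehat P[C]
+\frac{\widehat P[C]\,(1+\log B)+2/B}{\beta\eps}.
\]
For $C=C_u$, each of the three terms integrates to at most $\eps/4$ over $0<u<B$. With
\eqref{eq:layer}, this proves the second inequality of the theorem. The first is Jensen's
inequality. \qed
\end{proof}

The sample size depends on the covariate space only through $d$, and $\eta$ is arbitrary. By
Proposition~\ref{pr:lower}, for small $\eps$ and large $K$ the exponent $\beta$ in the number of
cells is optimal up to an absolute factor, even among finite classes $\mathcal C$.

\section{Conclusions}
\label{se:conc}

Exact preservation of covariate shift is equivalent to sufficiency, but approximate preservation
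can be exponentially cheaper. With many classes, of the order of $\eps^{-2}\Delta\log K$ bits of the
covariates are always enough, and they are sometimes necessary even if the targets are known. For a
given source, the information bottleneck finds a nearly optimal representation without seeing any
target. For shifts of bounded size and complexity, class priors can thus be estimated from a
confusion table of polynomial size, without estimating the posterior.

Two limitations remain. The degree of the polynomial necessarily grows like $\Delta/\eps^2$ in the
worst case, so practical use depends on the source being more benign. In addition, step 3) of the
algorithm requires a search over $\mathcal C$, whose computational cost we have not analysed.

\end{document}
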